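# QUICKEST CHANGE DETECTION IN MARKOV MODELS FROM UNORDERED BLOCKS: THE DELAY IS AT MOST CUBIC IN THE BLOCK SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Change detection is considered for a uniformly ergodic Markov chain that is seen only through the histograms of consecutive blocks of $m$ samples. The order within each block is lost, and the change may preserve the invariant measure. It is shown that every change of the stationary process can still be detected, for every $m$ and on a general state space. At average run length $\psi$, a recursive data-driven test has delay $\mathcal O(m^r\log\psi)$, where $r\in\{0,1,2,3\}$ is an explicit index of the change. For positive transition matrices this exponent is optimal even if both kernels are known, and the leading constant of the optimal delay is computed. All four exponents occur. The exponent never exceeds three because the covariance between past and future occupation measures is the Koebe function of the transition operator.

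**Index Terms**— Sequential Change Detection, Occupation Measure, Temporal Aggregation, Time Reversal, CuSum-Type Test.

## 1. INTRODUCTION

In quickest change detection (QCD), an observer must react promptly to a change in the law of a data stream while keeping false alarms rare. For known models, the optimal delay is governed by a Kullback–Leibler (KL) rate [1, 2]. For Markov models with unknown kernels, Chen, Tang and Gupta [3] and Zhang, Sun, Herrera and Zou [4] compare empirical measures of the stream with those of a reference sequence. The test in [4] uses non-overlapping blocks of size $m$.

Both papers observe that two kernels can share an invariant measure. They therefore discard the ordinary empirical measure of a block and use that of the pairs $(X_i,X_{i+1})$. However, the invariant measure is only the *mean* of the ordinary empirical measure. We ask: *which changes can be detected from the sequence of ordinary block histograms, and how quickly?* The question also matters whenever a sensor reports counts per period, so that pairs cannot be formed.

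Earlier work on unordered or aggregated data concerns identification and estimation. It treats separately shuffled paths [5], counts over a population of chains [6], and time averages of linear autoregressions [7]. Closest to our question, Pemmasani [8] describes what the law of one occupation vector of a finite chain determines. From a stationary start, that law cannot separate a chain from its time reversal, nor from certain partial reversals.

In this paper, we show that consecutive histograms remove all such ambiguity, and we determine the cost in delay.

- Three consecutive histograms identify every uniformly ergodic chain. No genericity condition is needed.
- One data-driven test detects every change with delay $\mathcal O(m^r\log\psi)$, where $r\le 3$. It does not need to know $r$.
- For positive transition matrices, the optimal delay is asymptotic to $m^r\log\psi/\gamma$, with $\gamma>0$ explicit.
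- On any state space, reversing a non-reversible chain whose density is bounded above and below costs $\Theta(m^3\log\psi)$.

In these statements $\psi\to\infty$ first. Standard tools are credited where they are used.

## 2. PROBLEM FORMULATION

Let $\{X_n\}_{n\ge0}$ and $\{Y_n\}_{n\ge0}$ be independent Markov chains on a standard Borel space $\mathcal X$, with arbitrary initial laws. The reference $Y$ has kernel $P$. The sample $X_n$ is drawn from $P(X_{n-1},\cdot)$ if $n<\tau$ and from $Q(X_{n-1},\cdot)$ if $n\ge\tau$. Let $\mathcal F_n=\sigma(X_i,Y_i:i\le n)$. As in [4],

$$\mathrm{ARL}(T)=\mathbb E_\infty[T],\qquad \mathrm{WADD}(T)=\sup_{\tau\ge1}\operatorname{ess\,sup}\mathbb E_\tau[(T-\tau)^+\mid\mathcal F_{\tau-1}].$$

The observer receives only the histograms

$$H_t=\sum_{i=(t-1)m+1}^{tm}\delta_{X_i},\qquad t\ge1,$$

and the corresponding histograms $H^Y_t$ of $Y$. A *test* is a time $T=mN$, where $N\ge1$ is a stopping time of $\{(H_t,H_t^Y)\}$. Let

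$$W_m(\psi)=\inf\{\mathrm{WADD}(T):\mathrm{ARL}(T)\ge\psi\}.$$

The tests in this infimum may depend on $P$ and $Q$. A *data-driven* test may depend on them only through the constants $R,\lambda$ below.

**Assumption 1.** *The kernels have invariant measures $\pi_P,\pi_Q$. For some $R<\infty$ and $0<\lambda<1$, we have $|P^n(x,A)-\pi_P(A)|\le R\lambda^n$ for all $x$, $A$ and $n\ge1$, and likewise for $Q$.*

Put $\Gamma=1+R\lambda/(1-\lambda)$ and $F_P(dx,dy)=\pi_P(dx)P(x,dy)$. A *change* is a pair with $F_P\ne F_Q$. These are the changes that the pair-based tests of [3, 4] are designed to see.

### 2.1. Preliminaries: The Index of a Change

Let $X$ be stationary with kernel $P$, and let $f,g:\mathcal X\to[0,1]$ be measurable. Define

$$\kappa_j^P(f)=\lim_{n\to\infty}\frac1n\mathbb E\Big[\Big(\sum_{i=1}^n(f(X_i)-\pi_Pf)\Big)^j\Big],\quad j=2,3,$$

$$K_P(f,g)=\sum_{k\ge1}k\,\mathrm{Cov}(f(X_0),g(X_k)).$$

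By Assumption 1, a centered joint moment at two or three times decays geometrically in the largest gap between the times. Hence these quantities are absolutely convergent series. By dominated convergence, they are continuous in $f,g$ for the $L^1(\pi_P)$ distance.

The *index* of the change is

$$r=\begin{cases}0,&\pi_P\ne\pi_Q,\\ 1,&\pi_P=\pi_Q,\ \kappa_2^P\ne\kappa_2^Q,\\ 2,&\pi_P=\pi_Q,\ \kappa_2^P=\kappa_2^Q,\ \kappa_3^P\ne\kappa_3^Q,\\ 3,&\text{otherwise.}\end{cases}$$

## 3. MAIN RESULTS

### 3.1. A Data-Driven Test

One might expect the list above to continue through cumulants of all orders. Even that would not suffice, since reversing time preserves all of them. The following lemma closes the list: $K$ sees every change that $\pi$ misses.

**Lemma 1.** *Suppose $\pi_P=\pi_Q=\pi$, and let $\delta=\sup_{A,B}|F_P(A\times B)-F_Q(A\times B)|$. Then*

$$\sup_{f,g}|K_P(f,g)-K_Q(f,g)|\ge\frac{\delta}{128\,\Gamma}.$$

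*Proof.* On $L^\infty(\pi)$, let $\Pi g=\pi g$, $\bar P=P-\Pi$ and $\bar Q=Q-\Pi$. Then $\|\bar P^n\|,\|\bar Q^n\|\le2R\lambda^n$ for $n\ge1$. We have $K_P(f,g)=\pi(f\,\mathsf K_Pg)$, where

$$\mathsf K_P=\sum_{k\ge1}k\bar P^k=\bar P(I-\bar P)^{-2}.$$

This is the Koebe function $z/(1-z)^2$, which is injective on the unit disc. We prove an operator form of this injectivity. Put $D=\mathsf K_P-\mathsf K_Q$ and $J=P-Q=\bar P-\bar Q$. Then

$$(I-\bar P)^2D(I-\bar Q)^2=\bar P(I-\bar Q)^2-(I-\bar P)^2\bar Q=J-\bar PJ\bar Q.$$

Multiply by $\bar P^n$ on the left and by $\bar Q^n$ on the right, and sum over $n$. The right side telescopes. Since $\Pi D=D\Pi=0$, we obtain

$$J=\sum_{n\ge0}P^n(I-P)^2D(I-Q)^2\bar Q^n.$$

Now $P$ is a contraction of $L^1(\pi)$, $Q$ is a contraction of $L^\infty(\pi)$, and $\sum_{n\ge0}\|\bar Q^n\|\le2\Gamma$. Therefore

$$\delta\le\|J\|_{\infty\to1}\le32\Gamma\|D\|_{\infty\to1}.$$

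Splitting functions into positive and negative parts bounds $\|D\|_{\infty\to1}$ by four times the supremum in the statement. □

**Corollary 1.** *For every $m$, the stationary mean of $H_1$ and its covariances with $H_2$ and $H_3$ determine $F_P$ among all uniformly ergodic kernels.*

*Proof.* The mean is $m\pi$. For $j\ge1$, we have $\mathrm{Cov}(H_1f,H_{1+j}g)=\pi(fC_jg)$, where

$$C_1=\sum_{a,b=1}^m\bar P^{m+b-a},\qquad C_j=\bar P^{(j-1)m}C_1.$$

Suppose that $P$ and $Q$ share $\pi$, $C_1$ and $C_2$. Then $C_1$ commutes with both $\bar P$ and $\bar Q$. If $\bar P^{jm}C_1=\bar Q^{jm}C_1$, it follows that

$$\bar P^{(j+1)m}C_1=\bar P^mC_1\bar Q^{jm}=\bar Q^{(j+1)m}C_1.$$

So all the $C_j$ agree. Both $\sum_jjC_j$ and $\mathsf K_P$ equal $\sum_{a\le0<b}\bar P^{b-a}$. Thus $\mathsf K_P=\mathsf K_Q$, and Lemma 1 applies. □

Aperiodicity is needed here. For $m=3$, the two rotations of a three-point cycle produce the same histograms.

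We now construct the test. Fix a countable algebra that generates the Borel sets, and let $\mathcal G$ consist of its simple functions with values in $\mathbb Q\cap[0,1]$. This family is $L^1(\pi_P+\pi_Q)$-dense among $[0,1]$-valued functions. A *component* is a tuple

$$(j,\ell,f,g,\theta)\in\{0,1,2,3\}\times\mathbb N\times\mathcal G^2\times\mathbb Q.$$

Fix an enumeration of the components.

A component merges $\ell$ consecutive blocks into a *segment* of $M=\ell m$ samples, and groups the segments into non-overlapping *frames* of seven. Within a frame, let $\xi_i(f)$ be $M^{-1/2}$ times the sum of $f(X_n)$ over segment $i$. Define

$$\begin{aligned}
V_0&=\sqrt M\,\xi_3(f),\\
V_1&=(\xi_3(f)-\xi_5(f))(\xi_3(f)-\xi_7(f)),\\
V_2&=(2\xi_3(f)-\xi_5(f)-\xi_7(f))^3,\\
V_3&=(\xi_2(f)-\xi_7(f))(\xi_3(g)-\xi_5(g)).
\end{aligned}$$

Let $U$ be $V_j$ minus the same statistic computed from $Y$. The score of the frame is

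$$S=\begin{cases}\theta U-\theta^2\Gamma^2M-4|\theta|\Gamma,&j=0,\\ \log(1+\tanh(\theta U))-4R\lambda^M,&j\ge1.\end{cases}\tag{1}$$

Applying a bounded odd function to an antisymmetric statistic is a device from testing by betting; see, e.g., [9].

Write $S_t$ for the score of frame $t$. The component raises an alarm at time

$$7M\inf\Big\{t:\max_{1\le i\le t}\sum_{k=i}^tS_k\ge c\Big\}.$$

Our test $T(c)$ is the earliest alarm among the first $\lceil c\rceil$ components. Each component follows the CuSum recursion and stores a bounded number of real values.

**Theorem 1.** *Under Assumption 1, for every change there is $C<\infty$ such that, for all $m\ge1$,*

$$\limsup_{c\to\infty}\frac{\mathrm{WADD}(T(c))}{c}\le Cm^r.$$

*If $\pi_P=\pi_Q$ and $m\ge m_0(R,\lambda,\delta)$, the left side is also at most $C_0\Gamma^6m^3/\delta^2$, where $C_0$ is an absolute constant.*

*Proof.* Fix a component. Let $\mu$ be its mean score when $X$ is stationary under $Q$ and $Y$ is stationary under $P$, and suppose $\mu>0$.

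The scores are bounded. By Assumption 1, from any starting states, post-change scores satisfy $\mathbb ES_t=\mu+\mathcal O(\lambda^t)$ and $\mathrm{Cov}(S_t,S_{t'})=\mathcal O(\lambda^{|t-t'|})$. Take $\eta>0$ and $n=\lceil(1+\eta)c/\mu\rceil$. By Chebyshev's inequality, given any past, the next $n$ post-change scores sum to less than $c$ with probability at most $p_c$, where $p_c\to0$.

The component is in use once $c$ is large. Repeating over disjoint groups of $n$ frames gives $\mathrm{WADD}(T(c))\le7M(1+n/(1-p_c))$. Hence

$$\limsup_{c\to\infty}\mathrm{WADD}(T(c))/c\le7M/\mu.\tag{2}$$

We next show that, for some $c_1>0$ and all $M\ge M_0$, a component with $j=r$ has

$$\mu\ge c_1M^{1-r}.\tag{3}$$

If $r=0$, choose $f\in\mathcal G$ and $\theta$ with $\theta(\pi_Qf-\pi_Pf)>\theta^2\Gamma^2$. Then (3) follows from (1).

For $j\ge1$, the statistic $V_j$ is unchanged when $f$ and $g$ are centered. By Proposition 1 below, each centered $\xi_i$ has $L^6$ norm at most an absolute multiple of $\Gamma$. So $\mathbb EU^2\le\sigma^2$, where $\sigma^2$ is an absolute multiple of $\Gamma^4$ for $j=1,3$, and of $\Gamma^6$ for $j=2$.

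Making the segment groups $\{2,3\}$, $\{5\}$ and $\{7\}$ independent changes their stationary law by at most $2R\lambda^M$ in total variation. Also $|V_j|\le8M^{3/2}$. Under either kernel, as $M\to\infty$, we therefore have

$$\mathbb EV_1=\kappa_2(f)+o(1),\qquad \mathbb EV_2=\frac{6\kappa_3(f)+o(1)}{\sqrt M},\qquad \mathbb EV_3=\frac{K(f,g)+o(1)}{M}.\tag{4}$$

The last formula uses

$$M\,\mathrm{Cov}(\xi_2(f),\xi_3(g))=\sum_{k=1}^{2M-1}\min(k,2M-k)\,\mathrm{Cov}(f(X_0),g(X_k)),$$

so its $o(1)$ term has a bound depending only on $R$, $\lambda$ and $M$.

Take $j=r$. By (4), the density of $\mathcal G$, and Lemma 1 when $r=3$, we can fix $f,g$ and $c_2>0$ such that $|\mathbb EU|\ge c_2M^{(1-r)/2}$ for large $M$. Since

$$\log(1+\tanh x)=x-\log\cosh x\ge x-x^2/2,$$

a rational $\theta$ close to $\mathbb EU/\sigma^2$ gives

$$\mu\ge\frac{(\mathbb EU)^2}{3\sigma^2}-4R\lambda^M.\tag{5}$$

This proves (3). The choice $\ell=\lceil M_0/m\rceil$ in (2) yields the first claim.

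For the second claim, take $j=3$ and $\ell=1$. Lemma 1 and (4) provide $f,g\in\mathcal G$ with $|\mathbb EU|\ge\delta/(256\Gamma m)$ for $m\ge m_0(R,\lambda,\delta)$. After enlarging $m_0$ to absorb the last term of (5), apply (2). □

The proof used the following form of the Glynn–Ormoneit inequality [10].

**Proposition 1.** *Under either kernel, for all $f:\mathcal X\to[0,1]$, $x\in\mathcal X$ and $\theta\in\mathbb R$,*

$$\mathbb E_x\exp\Big(\theta\sum_{i=1}^n(f(X_i)-\pi f)\Big)\le\exp\big(\theta^2\Gamma^2n/2+2|\theta|\Gamma\big).$$

*Proof.* The function $\hat f=\sum_{k\ge0}(P^kf-\pi f)$ satisfies $|\hat f|\le\Gamma$. The sum in the exponent equals

$$\sum_{i=1}^n\big(\hat f(X_i)-P\hat f(X_{i-1})\big)+P\hat f(X_0)-P\hat f(X_n).$$

Apply Hoeffding's lemma to each martingale difference. □

We now bound the frequency of false alarms.

**Theorem 2.** *Under Assumption 1, $\mathrm{ARL}(T(c))\ge e^c/(2\lceil c\rceil)$ for all $m\ge1$ and $c>0$.*

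*Proof.* We claim that under $\mathbb P_\infty$, the conditional mean of $e^{S_t}$ given all samples before frame $t$ is at most $1$. For $j=0$, apply Proposition 1 to the two independent chains.

For $j\ge1$, the conditional law of the two states at the end of segment 1 is within $2R\lambda^M$ of $\pi_P\otimes\pi_P$ in total variation. Starting from $\pi_P\otimes\pi_P$, the variable $U$ is symmetric. So the conditional mean of $1+\tanh(\theta U)$ is at most $1+4R\lambda^M$, which proves the claim.

Ville's inequality and a union bound over components and starting frames give $\mathbb P_\infty(T(c)\le n)\le n/a$, where $a=e^c/\lceil c\rceil$. Thus

$$\mathrm{ARL}(T(c))\ge\sum_{n\ge0}(1-n/a)^+\ge a/2.\qquad\square$$

A threshold $c=\log\psi+\mathcal O(\log\log\psi)$ therefore meets the constraint, with delay $\mathcal O(m^r\log\psi)$.

### 3.2. The Optimal Delay

For the lower bounds we strengthen Assumption 1.

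**Assumption 2.** *All $P(x,\cdot)$ and $Q(x,\cdot)$ have densities in $[\epsilon,1/\epsilon]$ with respect to one probability measure, for some $0<\epsilon<1$.*

Under either kernel, the conditional law of the future given any past then lies between $\epsilon^2$ and $\epsilon^{-2}$ times the stationary law. We call this the *comparison bound*.

Let $\mathsf P_n,\mathsf Q_n$ be the stationary laws of $(H_1,\dots,H_n)$, and let $L_n=\log(d\mathsf Q_n/d\mathsf P_n)$. Then $|L_1|\le2m\log(1/\epsilon)$. By the comparison bound,

$$|L_{n+k}(H_1^{n+k})-L_n(H_1^n)-L_k(H_{n+1}^{n+k})|\le4\log(1/\epsilon).\tag{6}$$

Kingman's subadditive ergodic theorem shows that, under the stationary $Q$-chain,

$$L_n/n\to I_m:=\lim_{n\to\infty}\mathbb E_Q[L_n]/n\quad\text{a.s.}$$

The next proposition follows the classical arguments of Lorden [1] and Lai [2].

**Proposition 2.** *Under Assumption 2, every change has $I_m>0$, and $W_m(\psi)\sim m\log\psi/I_m$ as $\psi\to\infty$.*

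*Proof.* Let $\mathrm{ARL}(mN)\ge\psi$. Fix $I>I'>I_m$, and put $n=\lfloor\log\psi/I\rfloor$. Some $k\ge0$ satisfies $\mathbb P_\infty(N>kn)>0$ and

$$\mathbb P_\infty(N\le(k+1)n\mid N>kn)\le2mn/\psi,$$

since otherwise the ARL would be at most $\psi/2$.

Take $\tau=mkn+1$. The change does not affect the law of $\mathcal F_{\tau-1}$ or that of $Y$. Split according to whether $L_n$, evaluated on the next $n$ histograms, exceeds $nI'$. The comparison bound gives

$$\mathbb P_\tau(N\le(k+1)n\mid N>kn)\le\epsilon^{-4}e^{nI'}\frac{2mn}\psi+\epsilon^{-2}\mathsf Q_n(L_n>nI')\to0.$$

Thus $\liminf W_m(\psi)/\log\psi\ge m/I$ for every $I>I_m$. Theorems 1 and 2 now force $I_m>0$.

For the upper bound, stop at the first block $t$ such that $L_{t-s}(H_{s+1}^t)\ge\log(2\epsilon^{-2}\psi)$ for some $s<t$. By Ville's inequality and the comparison bound, each $s$ causes a false alarm with probability at most $1/(2\psi)$. So the ARL is at least $\psi$, as in Theorem 2.

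Given any past, a group of $\lceil(1+\eta)\log\psi/I_m\rceil$ post-change blocks crosses the threshold with probability $1-o(1)$. Repeat over disjoint groups and let $\eta\downarrow0$. □

It remains to evaluate $I_m$. Let $\mathcal X=\{0,\dots,d\}$, let $P$ and $Q$ have positive entries, and let $\mathbf e(x)\in\mathbb R^d$ list the indicators of the states $1,\dots,d$.

Let $\Sigma_P$ be the asymptotic covariance matrix of $n^{-1/2}\sum_{i\le n}\mathbf e(X_i)$. It is nonsingular, because the martingale differences in Proposition 1 vanish only for constant $f$. Define

$$\varphi_P=\Sigma_P^{-1/2}(\mathbf e-\pi_P\mathbf e),\qquad \mathbf K_P=\sum_{k\ge1}k\,\mathbb E_P[\varphi_P(X_0)\varphi_P(X_k)^\top].$$

For $\varphi:\mathcal X\to\mathbb R^d$, let $\Lambda_P^\varphi(\theta)$ be the logarithm of the Perron root of $[P(x,y)e^{\theta\cdot\varphi(y)}]$. The asymptotic cumulant tensors of $\varphi_P$ are $\boldsymbol\kappa_j^P=\nabla^j\Lambda_P^{\varphi_P}(0)$.

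We write $\Delta$ for the value at $Q$ minus the value at $P$, and $\|\cdot\|$ for the Euclidean norm of all entries. Every function on $\mathcal X$ is affine in $\mathbf e$. Hence $r\ge2$ implies $\varphi_P=\varphi_Q$, and in that case $r=2$ exactly when $\Delta\boldsymbol\kappa_3\ne0$.

**Theorem 3.** *For distinct positive transition matrices, $I_m\sim\gamma m^{1-r}$ as $m\to\infty$. Consequently,*

$$\lim_{m\to\infty}\lim_{\psi\to\infty}\frac{W_m(\psi)}{m^r\log\psi}=\frac1\gamma,$$

*where $0<\gamma<\infty$ is given by*

$$\gamma=\begin{cases}
\sup_\theta\{\theta\cdot\pi_Q\mathbf e-\Lambda_P^{\mathbf e}(\theta)\},&r=0,\\[2pt]
\tfrac12\big[\operatorname{tr}(\Sigma_P^{-1}\Sigma_Q)-d-\log\det(\Sigma_P^{-1}\Sigma_Q)\big],&r=1,\\[2pt]
\tfrac1{12}\|\Delta\boldsymbol\kappa_3\|^2,&r=2,\\[2pt]
\tfrac1{48}\|\Delta\boldsymbol\kappa_4\|^2+\tfrac14\|\Delta\mathbf K+\Delta\mathbf K^\top\|^2+\tfrac12\|\Delta\mathbf K\|^2,&r=3.
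\end{cases}$$

The proof needs the predictive law of a histogram to relative accuracy $o(1/m)$. Fix $A>0$, and call $h$ *typical* if $|h-m\pi|\le A\sqrt{m\log m}$. Write $z=m^{-1/2}\sum_xh(x)\varphi(x)$, and define $z'$ from $h'$ in the same way.

Let $\mathfrak n$ be the standard normal density on $\mathbb R^d$, and let $\mathrm{He}_j=(-\nabla)^j\mathfrak n/\mathfrak n$ be the Hermite tensors. The symbol $\tilde{\mathcal O}$ hides powers of $\log m$. We omit the subscript $P$.

**Proposition 3.** *Uniformly over typical $h$,*

$$\begin{aligned}\mathsf P_1(h)=\frac{\mathfrak n(z)}{\sqrt{\det(m\Sigma)}}\Big[1&+\frac{\langle\boldsymbol\kappa_3,\mathrm{He}_3(z)\rangle}{6\sqrt m}+\frac{\langle\boldsymbol\kappa_3\otimes\boldsymbol\kappa_3,\mathrm{He}_6(z)\rangle}{72m}\\&+\frac{\langle\boldsymbol\kappa_4,\mathrm{He}_4(z)\rangle}{24m}-\frac{\langle\mathbf K,\mathrm{He}_2(z)\rangle}{m}+\tilde{\mathcal O}(m^{-3/2})\Big].\end{aligned}\tag{7}$$

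*Uniformly also over all histories of histograms that end in a typical $h'$,*

$$\mathsf P(h\mid\text{history})=\mathsf P_1(h)\Big[1+\frac{z'^\top\mathbf Kz}{m}+\tilde{\mathcal O}(m^{-3/2})\Big].\tag{8}$$

*Proof.* We use Nagaev's spectral method [11], keeping track of both ends of the block. Let $P_\theta=[P(x,y)e^{\theta\cdot\varphi(y)}]$ and $\Lambda=\Lambda^\varphi_P$, so that $\Lambda(\theta)=\theta\cdot\theta/2+\mathcal O(|\theta|^3)$.

The leading eigenvalue of $P$ is simple and strictly dominant. So for complex $\theta$ near $0$,

$$\mathbb E_x\big[e^{\theta\cdot\sum_{i=1}^m\varphi(X_i)};X_m=y\big]=P_\theta^m(x,y)=\pi(y)B_{xy}(\theta)e^{m\Lambda(\theta)}+\mathcal O(e^{-c_3m}).\tag{9}$$

Here $c_3>0$, the remainder and $B_{xy}$ are analytic, and $B_{xy}(0)=1$.

The gradient of the left side at $0$ is $\sum_{i=1}^m\sum_wP^i(x,w)\varphi(w)P^{m-i}(w,y)$. Write each power of $P$ as $\Pi$ plus a geometrically small term, and let $m\to\infty$. This gives

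$$\nabla B_{xy}(0)=u(x)+v(y),\qquad u=\sum_{i\ge1}P^i\varphi,\qquad v=\sum_{k\ge0}(P^*)^k\varphi,$$

where $P^*$ is the time reversal of $P$. We have $\pi u=\pi v=0$ and, by the Markov property,

$$\pi(vu^\top)=\sum_{k\ge0,\,i\ge1}\mathbb E[\varphi(X_{-k})\varphi(X_i)^\top]=\mathbf K.\tag{10}$$

The stationary covariance of $\sum_{i=1}^m\varphi(X_i)$ is $mI-\mathbf K-\mathbf K^\top+o(1)$. Averaging (9) and differentiating twice therefore gives

$$\sum_{x,y}\pi(x)\pi(y)B_{xy}(\theta)=1-\theta^\top\mathbf K\theta+\mathcal O(|\theta|^3).\tag{11}$$

Now apply Fourier inversion on $\mathbb Z^d$, with $\theta=\mathrm is/\sqrt m$ and $s$ in the period cell centered at $0$. Fix a small $\eta>0$, and split the cell into three regions.

- Let $|s|\ge\eta\sqrt m$. Then $e^{\theta\cdot\varphi(w)}$ is not constant in $w$. Positivity of $P$ gives $|P_\theta^2(x,y)|<P^2(x,y)$, uniformly by compactness. The contribution is exponentially small.
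- Let $\log m<|s|<\eta\sqrt m$. Then $|e^{m\Lambda(\theta)}|\le e^{-|s|^2/4}$. The contribution is smaller than any power of $1/m$.
- Let $|s|\le\log m$. Expand $B_{xy}(\theta)\exp(m\Lambda(\theta)+|s|^2/2)$ in powers of $m^{-1/2}$ through order $k$. The error is $\tilde{\mathcal O}(m^{-(k+1)/2})$. Inversion turns $(\mathrm is)^{\otimes j}e^{-|s|^2/2}$ into $\mathrm{He}_j(z)\mathfrak n(z)$, up to negligible Gaussian tails.

For typical $h$, the density $\mathfrak n(z)$ is at least a fixed power of $1/m$. Choosing $k$ large thus makes the relative error $\tilde{\mathcal O}(m^{-3/2})$. The terms of order three and higher satisfy the same bound.

Averaging over the ends and using (11) yields (7). Dividing the expansion with fixed ends by (7) yields

$$\mathbb P_x(H_1=h,X_m=y)=\pi(y)\mathsf P_1(h)\Big[1+\frac{(u(x)+v(y))\cdot z}{\sqrt m}+\tilde{\mathcal O}(m^{-1})\Big].\tag{12}$$

Let $\beta$ be the conditional law of the current state given the history, and put $l(x)=\mathbb P_x(H_1=h)/\mathsf P_1(h)$. Whatever the law of the state before the last block, (12) and Bayes' rule give

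$$\frac{\beta(x)}{\pi(x)}=1+\frac{v(x)\cdot z'}{\sqrt m}+\tilde{\mathcal O}(m^{-1}),\qquad l(x)=1+\frac{u(x)\cdot z}{\sqrt m}+\tilde{\mathcal O}(m^{-1}).$$

Since $\pi l=1$ exactly,

$$\frac{\mathsf P(h\mid\text{history})}{\mathsf P_1(h)}=\beta l=1+\sum_x(\beta(x)-\pi(x))(l(x)-1).$$

Together with (10), this proves (8). □

*Proof of Theorem 3.* First suppose $r\ge1$, so that the two kernels have the same typical histograms. Let

$$\rho=\frac{\mathsf P(H_n\mid H_1^{n-1})}{\mathsf Q(H_n\mid H_1^{n-1})}.$$

Then $I_m$ is the Cesàro limit of $D_n=-\mathbb E_Q\log\rho$. It suffices to estimate $D_n$ uniformly in $n\ge2$.

By Proposition 1, we can choose $A$ so that a histogram is atypical with probability $\mathcal O(m^{-4})$, under either kernel and from any state. Let $\mathcal T$ be the event that $H_{n-1}$ and $H_n$ are typical. Then $\mathbb E_Q[1+\rho;\mathcal T^c]=\mathcal O(m^{-4})$. Moreover, $|\log\rho|=\mathcal O(m)$ by (6), and $\mathbb E_Q\rho=1$. Therefore

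$$D_n=-\mathbb E_Q[\log\rho;\mathcal T]+\mathcal O(m^{-3})=\mathbb E_Q[\rho-1-\log\rho;\mathcal T]+\mathcal O(m^{-3}).\tag{13}$$

Let $z',z$ be $H_{n-1},H_n$ standardized under $Q$. By Proposition 3, they converge in law to independent standard normal vectors. By Proposition 1, all their moments converge too.

If $r=1$, then on $\mathcal T$ the quantity $-\log\rho$ is within $o(1)$ of the log-ratio of the two Gaussian prefactors in (7). So $D_n$ tends to the KL divergence of $\mathcal N(0,\Sigma_Q)$ from $\mathcal N(0,\Sigma_P)$, which is $\gamma>0$.

If $r=2$, Proposition 3 gives, on $\mathcal T$,

$$1-\rho=\frac{\langle\Delta\boldsymbol\kappa_3,\mathrm{He}_3(z)\rangle}{6\sqrt m}+\tilde{\mathcal O}(m^{-1}).$$

If $r=3$, it gives

$$1-\rho=\frac1m\Big[\frac{\langle\Delta\boldsymbol\kappa_4,\mathrm{He}_4(z)\rangle}{24}-\langle\Delta\mathbf K,\mathrm{He}_2(z)\rangle+z'^\top\Delta\mathbf Kz\Big]+\tilde{\mathcal O}(m^{-3/2}).$$

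Insert these in (13), using $\rho-1-\log\rho=\frac12(1-\rho)^2(1+o(1))$.

For standard normal $z$ and a symmetric tensor $G$ of order $j$, we have $\mathbb E\langle G,\mathrm{He}_j(z)\rangle^2=j!\,\|G\|^2$. In the Gaussian limit, the three bracketed terms are orthogonal. The second depends only on the symmetric part of $\Delta\mathbf K$, and the third has second moment $\|\Delta\mathbf K\|^2$. This gives the stated values of $\gamma$. Positivity follows from the definition when $r=2$, and from Lemma 1 when $r=3$.

Finally, let $r=0$ and $\Lambda=\Lambda_P^{\mathbf e}$. We have $\Lambda(\theta)\ge\max_x\theta\cdot\mathbf e(x)+\log\min_xP(x,x)$, and $\pi_Q$ has full support. So the supremum defining $\gamma$ is attained at some $\theta_*$. It is positive, because the objective vanishes at $0$ and has nonzero gradient there.

Let $w$ be the right Perron vector at $\theta_*$, and set

$$\tilde P(x,y)=P(x,y)e^{\theta_*\cdot\mathbf e(y)-\Lambda(\theta_*)}\,w(y)/w(x).$$

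This positive kernel has invariant measure $\pi_Q$, since $\nabla\Lambda(\theta_*)=\pi_Q\mathbf e$. On paths of length $nm$, its likelihood ratio to $P$ is within constant factors of $\exp(\theta_*\cdot\sum_i\mathbf e(X_i)-nm\Lambda(\theta_*))$. That expression is a function of the histograms. Hence

$$I_m(Q\|P)=m\gamma+I_m(Q\|\tilde P).$$

The last term is zero if $\tilde P=Q$, and is $\mathcal O(1)$ by the previous cases otherwise. □

The cubic cost also occurs on continuous state spaces, where a histogram reveals the exact values of all $m$ samples.

**Theorem 4.** *Let $P$ and $Q$ have densities $p(x,y)$ and $p(y,x)$ with respect to a probability measure $\pi$, where $\epsilon\le p\le1/\epsilon$ and $F_P\ne F_Q$. Then $I_m\le16\epsilon^{-10}m^{-2}$ for every $m$. Consequently, $\lim_{\psi\to\infty}W_m(\psi)/\log\psi=\Theta(m^3)$.*

*Proof.* Both kernels preserve $\pi$. Reversing a block does not alter its histogram, so $\mathsf P_1=\mathsf Q_1=:\nu$. For $n\ge2$, let $\rho_P,\rho_Q\in[\epsilon,1/\epsilon]$ be the predictive densities of $H_n$ with respect to $\nu$. Bounding KL divergence by $\chi^2$ divergence gives

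$$\mathbb E_Q[L_n-L_{n-1}]\le\frac2\epsilon\,\mathbb E_Q\int\big[(\rho_P-1)^2+(\rho_Q-1)^2\big]\,d\nu.\tag{14}$$

We bound the $P$ term. The $Q$ term is treated identically.

Fix $H_1^{n-2}$, and let $w\in[\epsilon,1/\epsilon]$ be the resulting $P$-predictive density of the first sample of block $n-1$. Let $Z,Z'$ be independent stationary $P$-blocks, with histograms $G,G'$. Put $\bar p=p-1$, which has $\pi$-mean zero in each variable. At $(H_{n-1},H_n)=(G,G')$,

$$\rho_P-1=\frac{\Xi}{\mathbb E[w(Z_1)\mid G]},\qquad \Xi=\mathbb E[w(Z_1)\bar p(Z_m,Z_1')\mid G,G'].$$

The denominator is at least $\epsilon$, and the conditional $Q$-law of $H_{n-1}$ is at most $\nu/\epsilon$. Hence

$$\mathbb E_Q\int(\rho_P-1)^2d\nu\le\epsilon^{-3}\sup_w\mathbb E\,\Xi^2.\tag{15}$$

We use the splitting construction [12]. Write $P=\epsilon\pi+(1-\epsilon)P'$, and cut $Z$ at each transition that uses $\pi$. The number of pieces is $k=1+\mathrm{Bin}(m-1,\epsilon)$, so $\mathbb E[1/k]\le1/(\epsilon m)$.

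Given their lengths, the pieces are independent stationary $P'$-paths. Given $k$, the lengths form a uniform composition of $m$, so the pieces are exchangeable. Given $k$, their first states $s_i$ are i.i.d. with law $\pi$, and so are their last states $t_i$. Cut $Z'$ in the same way.

Permuting the pieces preserves both histograms. Thus $\Xi=\mathbb E[\Theta\mid G,G']$, where

$$\Theta=\frac1{kk'}\sum_{i\le k}\sum_{j\le k'}w_i\,\bar p(t_i,s_j').$$

Here $w_i$ is the average of $w(s_l)$ over $l\ne i$, with $w_1=w(s_1)$ if $k=1$. Each $w_i$ is within $1/(\epsilon k)$ of the average over all $l$. Also $|\bar p|\le1/\epsilon$. Using the mean-zero property first in $s_j'$ and then in $t_i$, we get

$$\begin{aligned}\mathbb E\,\Xi^2\le\mathbb E\,\Theta^2&=\mathbb E\Big[\frac1{k'}\Big]\,\mathbb E\int\Big(\frac1k\sum_iw_i\bar p(t_i,y)\Big)^2\pi(dy)\\&\le\frac1{\epsilon m}\cdot\frac2{\epsilon^4}\,\mathbb E\Big[\frac1k+\frac1{k^2}\Big]\le\frac4{\epsilon^6m^2}.\end{aligned}$$

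Substituting into (15) and (14) bounds $I_m$. Proposition 2 and Theorems 1 and 2 give the last claim. □

## 4. A NUMERICAL EXAMPLE

All four exponents occur with three states. Any change of invariant measure has $r=0$. For the other exponents, let $\omega$ be a primitive cube root of unity, and consider on $\mathbb Z_3$ the kernels

$$P_\zeta(x,x+j)=\tfrac13\big(1+2\operatorname{Re}(\zeta\omega^{-j})\big),\qquad|\zeta|<\tfrac12.$$

Each has the uniform invariant measure. Write $(1+\zeta)/(1-\zeta)=a+\mathrm ib$.

The function $\chi(x)=\omega^x$ satisfies $P_\zeta\chi=\zeta\chi$. For $\Phi_n=\sum_{i\le n}\chi(X_i)$, summing geometric series gives

$$\frac{\mathbb E|\Phi_n|^2}n\to a,\qquad\frac{\mathbb E\Phi_n^3}n\to\frac{3(a^2+b^2)-1}2,\qquad\operatorname{Im}\sum_{k\ge1}k\zeta^k=\frac{ab}2.$$

Rotation invariance gives $\mathbb E\Phi_n^2=\mathbb E\Phi_n^2\overline{\Phi_n}=0$. Up to an orthogonal map, which leaves $\gamma$ unchanged, we have $\varphi=\sqrt{2/a}\,(\operatorname{Re}\chi,\operatorname{Im}\chi)$. Theorem 3 then gives the following values.

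| Change | $r$ | $\gamma$ |
|---|---|---|
| $a_P\ne a_Q$ | 1 | $a_Q/a_P-1-\log(a_Q/a_P)$ |
| $a_P=a_Q=a$ and $b_P^2\ne b_Q^2$ | 2 | $3(b_Q^2-b_P^2)^2/(8a^3)$ |
| $a_P=a_Q$ and $b_Q=-b_P\ne0$ | 3 | $b_P^2$ |

For instance, let the chain stay, step forward and step backward with probabilities $1/3$, $1/2$ and $1/6$, and let the change swap the last two. Then $b^2=48/169$. With ordered samples, the optimal delay per unit of $\log\psi$ is $3/\log3\approx2.73$. With histograms, it is asymptotic to $(169/48)m^3\approx3.52\,m^3$.

## 5. CONCLUSION

Ordinary block histograms reveal every change that pairs of samples reveal. Losing the order inside blocks costs at most a factor of order $m^3$ in delay. For positive transition matrices the cost is exactly of order $1$, $m$, $m^2$ or $m^3$, and one data-driven test attains the right exponent in every case.

Two questions remain open. We have not shown that a data-driven test can attain the constant $1/\gamma$. On general state spaces, our matching lower bound covers time reversals, and it would be interesting to extend all of Theorem 3 to that setting.
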